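# The Price of Discarding Failed Sub-Episodes in Goal-Conditioned Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robert, Pike-Burke and Faisal gave a lower bound for goal-conditioned Hierarchical Reinforcement Learning (HRL) and asked whether an algorithm can match it. With $S$ high-level states, $G$ sub-goals and high-level horizon $H$, its high-level term is $SGH^2/\epsilon^2$. Their own algorithm updates the high level only when a sub-goal has been reached. We show that no algorithm with this *success filter* can match the bound. If a sub-goal may fail with probability $q$, every filtered learner needs $\Omega(\min\{1,q^2H\}\,S^2GH^2/\epsilon^2)$ episodes in the worst case for small $\epsilon$, even when the low-level policy is fixed and optimal.

We also construct a filtered learner that finds a near-optimal high-level policy for any fixed low-level policy with $q<1$. When the horizon bounds the expected episode length, $H^{-1/2}\le q\le 1/2$ and $\epsilon$ is polynomially small, the two bounds match up to logarithms, and the filter costs a factor $S$. For a fixed deadline, the lower bound is unchanged and our upper bound is larger by $H^2$.

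## 1 Motivation

In goal-conditioned HRL, a high-level policy issues sub-goals and a low-level policy tries to reach them. Robert, Pike-Burke and Faisal [15] state that learning such a pair takes, at constant confidence,

$$\Omega\left(\max\left\{\frac{|\mathcal S_l||\mathcal A_h||\mathcal A|H_l^2}{\epsilon^2},\ \frac{|\mathcal S_h||\mathcal A_h|H_h^2}{\epsilon^2}\right\}\right)\tag{1}$$

episodes, where $l$ and $h$ refer to the two levels. The flat problem has $|\mathcal S_l||\mathcal S_h|$ states, so (1) leaves room for a large gain when the levels have similar size.

To realise this gain, they propose Stationary Hierarchical Q-learning (SHQL). Its distinguishing feature is that the high level learns only from successful sub-episodes, which shields it from the mistakes of an untrained low level. They leave open whether (1) can be matched, and whether it can be refined by accounting for the interaction of the levels.

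In a stochastic environment, even an optimal low level sometimes fails, and the best sub-goal depends on where failures lead. The filter removes this information. We ask how far *any* algorithm built on the filter can go, and make the following contributions.

- We prove a lower bound for filtered learners that is quadratic in $|\mathcal S_h|$ (Sec. 3). For small $\epsilon$, a failure rate of $H_h^{-1/2}$ already multiplies the high-level term of (1) by $|\mathcal S_h|$. The quadratic dependence remains if the learner also receives all low-level data.
- We give a filtered algorithm that learns a near-optimal high-level policy, provided the low-level policy is fixed and every sub-goal succeeds with probability at least some known $p>0$ (Sec. 4).
- We thereby determine the minimax sample complexity up to logarithms, for horizons bounded in expectation, failure bounds in $[H_h^{-1/2},1/2]$ and polynomially small $\epsilon$ (Corollary 4.2).

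## 2 Background

The bound (1) is obtained by applying the flat bound of Dann and Brunskill [6] to each level. Drappo et al. [7] bound the regret of learning both levels. Jonsson et al. [8] give sample complexity upper bounds when a known map and the shared low-level kernel determine the high-level transitions, and note that their bounds are inconsistent with (1). Here, as in the proof of (1), the high-level transitions are unknown. Our proofs do not use (1), and we know of no earlier sample complexity analysis of the filter.

Other restrictions on feedback have been studied. In [5], missing states are hidden from the acting policy too. Success conditioning [4] keeps or drops whole trajectories according to their outcome. The closest model is the fully bandit feedback of Zhuo et al. [17], where the policy sees the state but the learner sees only the return. There, exponential dependence on the horizon is unavoidable.

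Our lower bound embeds the multi-task bandit construction (see [2]) in a maze. Our estimator builds on the regret functions of Murphy [13] and the g-estimation of Robins [14], which use observed states. Our exploration step combines log-determinant design [10], used for occupancies in [11], with the idea that stationary points of a policy log-barrier objective have global guarantees [1]. We also use the performance difference identity [9] and the total variance argument [3].

### 2.1 Episodic High-Level MDP

We fix the low-level policy, call the high-level states *rooms*, and write $S=|\mathcal S_h|$, $G=|\mathcal A_h|$ and $H=H_h$. Episodes start in a known room $s_0$.

Issuing sub-goal $g$ in room $s$ produces a random triple $(\iota,r,s')$ whose unknown law depends only on $(s,g)$. Here $\iota\in\{0,1\}$ indicates success, $r\in[0,1]$ is the reward, and $s'$ is the next room or the end symbol $\bot$. A failed sub-episode times out and receives the lowest reward, which we normalise to $r=0$. We assume

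$$p(s,g):=\mathbb P(\iota=1\mid s,g)\ \ge\ p:=1-q>0\qquad\text{for all }(s,g).$$

We consider two kinds of horizon.

**Fixed horizon:** As in [15], an episode has $H$ sub-episodes.

**Expected horizon:** From every room and under every policy, $\bot$ is reached within $H$ sub-episodes in expectation. The main example is geometric termination with probability $1/H$. A stationary policy is then optimal, which suits the time-independent tables of SHQL.

We write $V^\pi$ and $V^*$ for values at $s_0$, and all value functions vanish at $\bot$. Under a possibly history-dependent policy $\pi$, the expected numbers of visits are $d^\pi(s,g)$ and $d^\pi(s)$. The expected number of successes that end in room $x$ is $\nu^\pi(x)$.

### 2.2 Success-Filtered Learners

**Definition 2.1.** Before each sub-episode $t$, a *filtered learner* chooses a table $a_t:\mathcal S_h\to\mathcal A_h$, using its past observations and its own randomness. The sub-goal $g_t=a_t(s_t)$ is then executed. On success the learner observes $(s_t,g_t,r_t,s_{t+1})$. On failure it observes only that a failure occurred. It is also told when an episode ends.

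The agent therefore acts on the true room at every step, but retains no content from failed sub-episodes. SHQL is a filtered learner, since an $\varepsilon$-greedy rule is a distribution over tables. The definition also allows models, bonuses and unlimited computation.

### 2.3 Probably-Approximately Correct RL

A learner is *$(\epsilon,\delta)$-PAC with budget $N$* if, on every instance, it outputs after $N$ episodes a policy $\hat\pi$ with $V^*-V^{\hat\pi}\le\epsilon$ with probability at least $1-\delta$. A PAC bound $N$ in the sense of [15, Def. 2.2] implies this, by returning the policy of episode $N+1$.

### 2.4 Running Example

The maze has a hub $s_0$, a goal, a trap, and $m=S-3$ side rooms. Its parameters are $z\in[G]^m$ and $\Delta\in(0,1/4]$. Outside the goal, every sub-goal fails with probability exactly $q$ and all rewards are zero.

- In the hub, a success returns to the hub. A failure leads to a uniformly random side room.
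- In side room $i$, a success returns to the hub. A failure of sub-goal $g$ leads to the goal with probability $\frac12+\Delta\mathbf 1\{g=z_i\}$, and to the trap otherwise.
- The trap and the goal are absorbing. In the goal, every sub-episode succeeds and pays $1$.

The episode length $L$ is either $H$, or an independent geometric variable with mean $H$. Up to a shift, the objective is to minimise the time spent outside the goal, as in [15].

This maze has a two-level realisation in which all rooms except the goal are identical. A room is a one-way corridor of $H_l$ cells. In its last cell, primitive action $g$ reaches door $g$ with probability $1-q$ and falls into pit $g$ otherwise. The sub-goals are the doors, and the low level plays optimally. Only the destinations of the pits are unknown. The low-level data of a sub-episode carry no information beyond $(g_t,\iota_t)$.

## 3 Lower Bound on the Sample Complexity of Success-Filtered HRL

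**Theorem 3.1.** *There is a universal $c>0$ with the following property. Let $S\ge4$, $G\ge2$, $H\ge4$, $q\in(0,1)$ and $\lambda=\min\{1,q^2H\}$. Let $\epsilon\le\lambda H/1152$ and $\delta\le1/8$. Under either horizon, suppose a learner is $(\epsilon,\delta)$-PAC with budget $N$ on the mazes of Sec. 2.4.*

*(a) If the learner is filtered, then*
$$N\ \ge\ c\,\lambda\,\frac{S^2GH^2}{\epsilon^2}.$$

*(b) If it is filtered but also observes the sub-goal $g_t$ of every failed sub-episode, then $N\ge c\lambda S^2H^2/\epsilon^2$.*

The proof is in Appendix A.1.

**Sketch of the proof:**

(i) The only informative event is a failure in a side room. It happens at most once per episode, with probability of order $\lambda$.

(ii) That room was both entered and left by a failure, so it appears in no record. The learner sees the outcome averaged over all $m$ side rooms.

(iii) Changing $z_i$ moves this average by at most $\Delta/m$, which carries information of order $\Delta^2/m^2$. Seeing the room would give $\Delta^2/m$.

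### 3.1 Interpretation of the Sample Complexity Bound

For comparison, Zhang, Ji and Du [16] learn any time-homogeneous MDP with $X$ states, $A$ actions and nonnegative rewards totalling at most $1$ in $\tilde O(XA/\epsilon^2+X^2A/\epsilon)$ episodes. An unfiltered high level therefore needs only $\tilde O(SGH^2/\epsilon^2)$ episodes for small $\epsilon$. For an expected horizon, one first truncates episodes at length $O(H\log(H/\epsilon))$.

**Reliable sub-goals:** The bound exceeds the high-level term of (1) once $q\gg(SH)^{-1/2}$. It has full strength at $q=H^{-1/2}$, so on long tasks a very reliable low level does not make the filter harmless.

**State abstraction:** Take the two-level maze with $G=|\mathcal A|=2$, $q\ge H^{-1/2}$ and small $\epsilon$. A flat learner needs $\tilde O(|\mathcal S_h||\mathcal S_l|H^2/\epsilon^2)$ episodes, while a filtered hierarchy needs $\Omega(|\mathcal S_h|^2H^2/\epsilon^2)$. At the balanced split $|\mathcal S_h|\approx|\mathcal S_l|$, the filter cancels the gain over the flat guarantee, up to logarithms. With many more rooms than cells, the filtered hierarchy is slower than flat learning.

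**Sharing data between levels:** By part (b), giving the learner everything the low level sees saves at most the factor $G$ in our bound.

**SHQL:** In these mazes, the Q-values of the hub and side rooms are updated only from transitions to the hub. Under any exploration schedule fixed in advance, their law does not depend on $z$. Take $\Delta=1/4$ and $z$ uniform. Equations (4) and (5) below show that SHQL's expected sub-optimality is at least $\lambda H/144$ after any number of episodes.

These are worst-case statements. They do not contradict the experiments of [15], whose mazes have no traps.

## 4 Learning with Randomised Tables

It is not obvious that a filtered learner can succeed in general. It cannot count visits to a room, and a rarely visited room looks like a room whose sub-goals often fail. Our algorithm rests on two observations.

First, suppose each entry $a_t(s)$ is drawn independently from a stationary policy $e(\cdot|s)$. This entry affects the future only if the agent is in $s$. Its correlation with later observations therefore isolates room $s$, even when that room is never recorded.

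Second, suppose each success at $(s,g)$ earns the refund
$$c^*(s,g)=\frac{V^*(s)-Q^*(s,g)}{p(s,g)}.$$
Then all sub-goals become equally good, and the optimal ones are those with refund zero. We search for refunds with this property, without estimating $p(s,g)$.

Cut each episode into *runs*. A run ends at its first success, or when the episode ends. The learner knows the room $x$ in which each run starts. Let

$$\mathcal W=\Big\{w=(c,v)\in[0,H/p]^{\mathcal S_h\times\mathcal A_h}\times[0,H]^{\mathcal S_h}\ :\ \min_g c(s,g)=0\text{ for all }s\Big\}.$$

For $w\in\mathcal W$, the *payoff* of a run is $h=r+c(s,g)+v(s')$ if it ends with the record $(s,g,r,s')$, and $h=0$ if it has no success. Its *score* is $Z=h-v(x)$. For each episode, define

$$T_{s,g}(w)=\sum_{\text{runs}}Z\sum_{t\in\text{run}}\big(\mathbf 1\{a_t(s)=g\}-e(g|s)\big),\qquad T_x(w)=\sum_{\text{runs starting in }x}Z.\tag{2}$$

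A filtered learner can compute all of these. We let $j$ range over both kinds of index. Over $n$ episodes, $\bar T_j$ denotes the empirical mean and $\|T_j\|_n$ the empirical root mean square.

**Algorithm 1: Randomised-Table Learning**

1. Find an exploration policy $e$ by the local search of Lemma A.1, with $\beta=n^{-3/4}$.
2. Run $n$ episodes, drawing all entries $a_t(s)\sim e(\cdot|s)$ independently.
3. Choose $\hat w=(\hat c,\hat v)\in\mathcal W$ minimising $J(w)=\max_j \dfrac{|\bar T_j(w)|}{\|T_j(w)\|_n+n^{-1/4}}$.
4. Return a policy $\hat\pi$ with $\hat c(s,\hat\pi(s))=0$ for all $s$.

**Theorem 4.1.** *Assume an expected horizon $H$ and success probabilities at least $p$. For $\epsilon\in(0,H]$, $\delta\in(0,1/2)$ and a suitable $n$, Algorithm 1 is a filtered $(\epsilon,\delta)$-PAC learner with budget*

$$N=\tilde O\left(\frac{S^2GH^2}{p^5\epsilon^2}+\frac{\operatorname{poly}(S,G,H,1/p)}{\epsilon^{4/3}}\right).\tag{3}$$

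*Here $\tilde O$ hides powers of $\log(SGH/(p\epsilon\delta))$. For a fixed horizon, (3) holds with $SH$ in place of $S$.*

The proof is in Appendix A.2. The guarantee concerns episodes only: step 3 is non-convex, and we do not claim that it runs in polynomial time. Theorems 3.1 and 4.1 together give the minimax rate.

**Corollary 4.2.** *Assume an expected horizon, $S,H\ge4$, $G\ge2$, $H^{-1/2}\le q\le1/2$ and $\delta=1/8$. There is a universal $C$ such that, for $\epsilon\le(SGH)^{-C}$, the smallest budget of a filtered $(\epsilon,\delta)$-PAC learner is $\tilde\Theta(S^2GH^2/\epsilon^2)$.*

Without the filter, the rate in this regime is $\tilde\Theta(SGH^2/\epsilon^2)$, by [16] and the remark at the end of Appendix A.1.

## 5 Conclusion

No refinement of SHQL that keeps its filter can match (1) in the worst case. When every sub-goal has a positive chance of success, the filter still permits learning. In the regime of Corollary 4.2, its price is a factor $|\mathcal S_h|$, up to logarithms.

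Three questions remain open:

(i) closing the factor $H^2$ between our bounds for a fixed horizon;

(ii) finding the exact rate for $q<H^{-1/2}$ and for $q$ near $1$;

(iii) attaining the leading term of (3) in polynomial time and without the lower-order term.

## A Appendix

### A.1 Proof of Theorem 3.1

We use the chain rule for relative entropy and Pinsker's inequality (see [12, Ch. 14–15]).

**The decisive step.** Let $\tau$ be the time of the first failure in a side room, in the process continued beyond $L$. Its law depends neither on the policy nor on $z$, and it is independent of $L$. The room $s_\tau$ is uniform and independent of $(\tau,L)$.

The event $\tau=t$ requires failures at $t-1$ and $t$. Hence $\mathbb P(\tau\le L)\le\min\{1,q^2\mathbb EL\}=\lambda$.

Conversely, from the hub or a side room, $\tau$ occurs within two steps with probability at least $q^2$. So
$$\mathbb P(\tau\le H/2)\ge1-(1-q^2)^{\lfloor H/4\rfloor}\ge1-\exp(-\lambda/8)\ge\lambda/9.$$
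By Jensen's inequality,
$$W:=\mathbb E(L-\tau)^+\ \ge\ \mathbb P(\tau\le H/2)\,\mathbb E(L-H/2)^+\ \ge\ \lambda H/18.\tag{4}$$
Set $\Delta=16\epsilon/W$, which is at most $1/4$.

**The loss of a policy.** For any policy $\pi$, let
$$y_i(g)=W^{-1}\,\mathbb E^\pi\big[(L-\tau)^+\mathbf 1\{g_\tau=g\}\mid s_\tau=i\big].$$
This is a probability vector in $g$, determined by $\pi$ and not by $z$. The return is $(L-\tau)^+$ if the goal is entered and zero otherwise. Therefore
$$V^*-V^\pi=\Delta W\Big(1-\frac1m\sum_iy_i(z_i)\Big).\tag{5}$$
The expected loss of a PAC learner is at most $\epsilon+\delta\Delta W\le3\epsilon$. Taking $y$ to be that of its output, and averaging over $i$ and over any set of instances $z$, we get
$$\operatorname{avg}_{z,i}\ \mathbb E_z\,y_i(z_i)\ \ge\ 13/16\ >\ 3/4.\tag{6}$$

Whenever $\tau\le L$, we reveal to the learner the indicator $Y$ of entering the goal. This can only help it. Given the past, every other observation has a law that does not depend on $z$. Given the learner's observations and tables up to and including the failure at $\tau$, the room $s_\tau$ is uniform. We will use that $\mathrm{kl}(u,u')\le\frac{16}{3}(u-u')^2$ for $u,u'\in[\frac12,\frac34]$.

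**Part (a).** Given the table $a_\tau$, the variable $Y$ has mean
$$\frac12+\frac\Delta m\,|\{i:a_\tau(i)=z_i\}|.$$
Let $z^{-i}$ be the instance in which side room $i$ has no advantaged sub-goal. Let $M_{i,g}$ count the training episodes with $\tau\le L$ and $a_\tau(i)=g$. The chain rule gives
$$\mathrm{KL}(\mathbb P_{z^{-i}}\,\|\,\mathbb P_z)\le\frac{16\Delta^2}{3m^2}\,\mathbb E_{z^{-i}}M_{i,z_i},\qquad\text{where}\quad\sum_g\mathbb E_{z^{-i}}M_{i,g}\le N\lambda.$$
Average over $z_i\in[G]$, and apply the inequalities of Pinsker and Jensen:
$$\operatorname{avg}_{z_i}\mathbb E_z\,y_i(z_i)\le\frac1G+\sqrt{\frac{8\Delta^2N\lambda}{3m^2G}}.$$
By (6), the square root exceeds $1/4$. Thus $N\ge3m^2G/(128\Delta^2\lambda)$. Substituting $\Delta=16\epsilon/W$, (4) and $m\ge S/4$ proves (a).

**Part (b).** Restrict to $z\in\{1,2\}^m$, and let $z^{\oplus i}$ be $z$ with coordinate $i$ flipped. Given $a_\tau$, let $k_g=|a_\tau^{-1}(g)|$. Then $g_\tau=g$ with probability $k_g/m$, whatever $z$ is.

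Flipping $z_i$ changes the conditional mean of $Y$ only when $g_\tau=a_\tau(i)\in\{1,2\}$, and then by $\Delta/k_{a_\tau(i)}$. A decisive step therefore contributes relative entropy at most
$$\frac{16\Delta^2}{3m\,k_{a_\tau(i)}}\,\mathbf 1\{a_\tau(i)\in\{1,2\}\}.$$
For every table, the sum of these terms over $i$ is at most $32\Delta^2/(3m)$. Hence
$$\operatorname{avg}_i\mathrm{KL}(\mathbb P_z\,\|\,\mathbb P_{z^{\oplus i}})\le\frac{32\Delta^2N\lambda}{3m^2}.$$
Pair $z$ with $z^{\oplus i}$ and use $y_i(1)+y_i(2)\le1$. This gives
$$\operatorname{avg}_{z,i}\mathbb E_z\,y_i(z_i)\le\frac12+\frac12\sqrt{\frac{16\Delta^2N\lambda}{3m^2}}.$$
With (6), $N\ge3m^2/(64\Delta^2\lambda)$, which proves (b). $\square$

*Remark.* If all transitions are observed, the argument of part (a) holds with $\Delta^2/m$ in place of $\Delta^2/m^2$. It gives $N=\Omega(\lambda SGH^2/\epsilon^2)$ for unfiltered learners.

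### A.2 Proof of Theorem 4.1

We work with an expected horizon. The fixed-horizon statement follows by taking the pairs $(t,s)$ as rooms. Throughout, $C$ is a universal constant that may change from line to line.

For a stationary policy $e$, write $\mu=d^e$. We have $\mu(s)\le H\,\mathbb P^e(\text{visit }s)$. Hence, if $V$ is the value function of $e$, or the optimal value function, for some nonnegative reward, then
$$\mu(s)V(s)\le H\,V(s_0).\tag{7}$$

#### A.2.1 Exploration

**Lemma A.1.** *Let $\beta\in(0,1]$ and $K=20S/p$. Using $\operatorname{poly}(S,G,H,1/p,\log\frac1{\beta\delta})/\beta$ episodes, a filtered learner can find, with probability at least $1-\delta/2$, a stationary policy $e$ such that every policy $\pi$ satisfies*
$$\sum_s\frac{d^\pi(s)}{\mu(s)+\beta}\le K,\qquad\sum_x\frac{\nu^\pi(x)}{\nu^e(x)+\beta}\le K,\qquad\sum_{s,g}\frac{d^\pi(s,g)}{\mu(s,g)+\beta}\le KG.\tag{8}$$

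*Proof.* Let $\Phi$ consist of the $2S$ reward functions
$$(s,g)\mapsto\mathbf 1\{s=x\}\,p(s,g)\qquad\text{and}\qquad(s,g)\mapsto\mathbb P(\iota=1,s'=x\mid s,g),\qquad x\in\mathcal S_h.$$
For $\phi\in\Phi$, let $V_\phi$ and $A_\phi$ be the value and advantage functions of $e$. Then $V_\phi(s_0)$ is the mean of an observable count: the number of successes leaving $x$, or the number entering $x$. Put
$$b=\frac\beta H,\qquad\alpha=\frac p4,\qquad\kappa=\frac{\alpha}{52SGH^2},\qquad\zeta=\frac{\kappa\alpha}{4G},$$
$$F(e)=\sum_{\phi\in\Phi}\log\big(V_\phi(s_0)+b\big)+\frac\alpha G\sum_{s,g}\log e(g|s).$$
The *move* $(s,g)$ replaces $e(\cdot|s)$ by its mixture with the point mass at $g$, giving the point mass weight $\kappa e(g|s)$.

*The search.* Start from the uniform policy. Estimate $F$ within $\zeta/8$ at the current policy and after each of the $SG$ moves. Accept a move whose estimated gain is at least $\zeta/2$, and stop if there is none.

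An accepted move gains at least $\zeta/4$. At termination no move gains more than $\zeta$. The uniform policy maximises the second sum in $F$, so at most $(8S/\zeta)\log((H+1)/b)$ moves are accepted. We cap the search at this number.

By the Markov property, each count $M$ satisfies $\mathbb EM^2\le3H\,\mathbb EM$. A median of means therefore estimates $V_\phi(s_0)+b$ to relative accuracy $\zeta/(32S)$ from $\tilde O(HS^2/(\zeta^2b))$ episodes. A union bound gives the stated budget.

*Local optimality.* Let $e'$ result from the move $(s,g)$. Put $\rho=d^{e'}(s)/\mu(s)$, with $\rho=1$ if $\mu(s)=0$. For any nonnegative reward $\phi$, the performance difference identity shows that $V_\phi(s_0)$ changes by exactly $\rho\kappa\,\mu(s,g)A_\phi(s,g)$. Since $e(g|s)|A_\phi(s,g)|\le V_\phi(s)$, (7) gives
$$|\mu(s,g)A_\phi(s,g)|\le HV_\phi(s_0).$$
Applied to the indicator of room $s$, this yields $|\rho-1|\le\rho\kappa H$. Hence $\rho\le2$ and $|\rho-1|\le2\kappa H$.

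Each $V_\phi(s_0)+b$ thus changes by a relative amount of at most $2\kappa H$. Each $e(g'|s)$ is multiplied by $1+\kappa(\mathbf 1\{g'=g\}-e(g|s))$. Define the reward
$$R=\sum_{\phi\in\Phi}\frac{\phi}{V_\phi(s_0)+b}.$$
Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
$$F(e')-F(e)\ge\kappa\Big(\mu(s,g)A_R(s,g)+\frac\alpha G-\alpha e(g|s)\Big)-13SH^2\kappa^2.$$
At termination the left side is at most $\zeta$, so
$$\mu(s,g)A_R(s,g)\le\alpha e(g|s)-\frac\alpha{2G}\qquad\text{for all }(s,g).\tag{9}$$

*Global coverage.* Call a room *rare* if, under $e$, the expected number of successes leaving it is below $b$. Then $R(s,g)\ge p/(2b)$ in rare rooms. In the other rooms, $\mu(s)>0$ and the part of $R$ that counts leaving successes is at least $p/(2\mu(s))$.

Given $\pi$, follow it until the first visit to a rare room, and follow $e$ from that step on. Let $y$ be the probability of such a visit. Let $\bar d$ and $\bar\nu$ count the steps strictly before it. The $R$-value of this policy is at least
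$$\frac p2\sum_s\frac{\bar d(s)}{\mu(s)}+\sum_x\frac{\bar\nu(x)}{\nu^e(x)+b}+\frac{py}{2b},$$
where sums involving $\bar d$ are over non-rare rooms.

By the performance difference identity, the same value equals $V_R(s_0)+\sum\bar d(s,g)A_R(s,g)$, and $V_R(s_0)\le2S$. Bounding $A_R$ by (9) gives
$$\frac p4\sum_s\frac{\bar d(s)}{\mu(s)}+\frac p{8G}\sum_{s,g}\frac{\bar d(s,g)}{\mu(s,g)}+\sum_x\frac{\bar\nu(x)}{\nu^e(x)+b}+\frac{py}{2b}\le2S.$$
The steps of $\pi$ not counted by $\bar d$ have expected number at most $yH\le4S\beta/p$. They add at most $4S/p$ to each sum in (8), which proves the lemma. $\square$

From now on, fix a policy $e$ satisfying (8).

#### A.2.2 Identification

Let $U_w(s,g)$ be the expected payoff of the current run, given that its current step is $(s,g)$ and that $e$ is followed afterwards. Let $U_w(s)=\sum_ge(g|s)U_w(s,g)$. Since $q<1$, $U_w$ is the unique solution of
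$$U_w(s,g)=p(s,g)c(s,g)+\mathbb E\big[r+\iota v(s')+(1-\iota)U_w(s')\mid s,g\big].\tag{10}$$
We use the following notation for the two kinds of index $j$.

| $j$ | parameter $w_j$ | residual $B_j(w)$ | weight $\omega_j$ | weight $u_j^\pi$ |
|---|---|---|---|---|
| $(s,g)$ | $c(s,g)$ | $U_w(s,g)-U_w(s)$ | $\mu(s,g)$ | $d^\pi(s,g)$ |
| $x$ | $v(x)$ | $U_w(x)-v(x)$ | $\nu^e(x)+\mathbf 1\{x=s_0\}$ | $\nu^\pi(x)$ |

All residuals are at most $3H/p$ in absolute value. Let $w^*\in\mathcal W$ consist of $c^*$ and $v=V^*(\cdot)$. For $w=w^*$, equation (10) is solved by $U_{w^*}(s,g)=V^*(s)$, so all $B_j(w^*)$ vanish.

**Lemma A.2.** *Let $w\in\mathcal W$, let $\pi_w$ choose a sub-goal with $c=0$ in every room, and put $\theta=\max_j(\omega_j+\beta)|B_j(w)|$. Then:*

*(i) $\mathbb E\,T_j(w)=\omega_jB_j(w)$ for all $j$.*

*(ii) $V^*-V^{\pi_w}\le2\max_\pi\sum_ju_j^\pi|B_j(w)|$.*

*(iii) $\omega_j|w_j-w_j^*|\le\operatorname{poly}(S,G,H,1/p)\,\theta$ for all $j$.*

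*Proof.* (i) The expected number of runs starting in $x$ is $\omega_x$, and each has conditional mean score $U_w(x)-v(x)$. This proves the claim for $T_x$.

For $T_{s,g}$, put $\xi_t=\mathbf 1\{a_t(s)=g\}-e(g|s)$, and condition on the full history before $a_t$ is drawn. If the current run started in $x$, the term of step $t$ in (2) has conditional mean
$$\mathbb E\big[\xi_t\,(U_w(s_t,a_t(s_t))-v(x))\big].$$
When $s_t\ne s$ this is zero, because the table entries are independent. When $s_t=s$ it equals $e(g|s)B_{s,g}(w)$. Summing over $t$ proves (i).

(ii) By (10),
$$\mathbb E\big[r+p(s,g)c(s,g)+U_w(s')-U_w(s)\mid s,g\big]=B_{s,g}+\mathbb E[\iota B_{s'}\mid s,g],$$
with $B_\bot=0$. Telescoping along any policy $\pi$, started in any room $s$, gives
$$V^\pi(s)+\mathbb E^\pi_s\sum_tp(s_t,g_t)c(s_t,g_t)=U_w(s)+\mathbb E^\pi_s\sum_t\big(B_{s_t,g_t}+\iota_tB_{s_{t+1}}\big).$$
Let $\mathcal E$ be the optimal value function for the nonnegative reward $|B_{s,g}|+\mathbb E[\iota|B_{s'}|\mid s,g]$. Apply the identity to an optimal policy, using $c\ge0$, and to $\pi_w$, along which $c=0$. This yields
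$$V^*(s)-\mathcal E(s)\ \le\ U_w(s)\ \le\ V^{\pi_w}(s)+\mathcal E(s).\tag{11}$$
Since $\mathcal E(s_0)=\max_\pi\sum_ju_j^\pi|B_j|$, (ii) follows.

(iii) By (8), $\mathcal E(s_0)\le2KG\theta$. By (11) and (7),
$$\mu(s)|U_w(s)-V^*(s)|\le\mu(s)\mathcal E(s)\le2HKG\theta.$$
Since $\omega_x\le\mu(x)$, we get $\omega_x|v(x)-V^*(x)|\le(1+2HKG)\theta$. Finally, subtract (10) for $w^*$ from (10) for $w$:
$$p(s,g)(c-c^*)(s,g)=B_{s,g}+(U_w-V^*)(s)-\mathbb E\big[\iota(v-V^*)(s')+(1-\iota)(U_w-V^*)(s')\mid s,g\big].$$
Multiply by $\mu(s,g)$. We have $\mu(s,g)\mathbb P(\iota=1,s'=x\mid s,g)\le\omega_x$ and $\mu(s,g)\mathbb P(s'=x\mid s,g)\le\mu(x)$. The bounds just proved therefore control every term on the right. $\square$

#### A.2.3 Variance

Write $\|X\|=(\mathbb EX^2)^{1/2}$ for a statistic of one episode under $e$.

**Lemma A.3.** *If $\beta\le1/S$, then for every policy $\pi$,*
$$\sum_j\frac{u_j^\pi\,\|T_j(w^*)\|}{\omega_j+\beta}\le C\,\frac{S\sqrt G\,H\log(2H)}{p^{5/2}}.$$

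*Proof.* Let
$$X_t=r_t+\iota_tc^*(s_t,g_t)+V^*(s_{t+1})-V^*(s_t).$$
This has mean zero given the history and $a_t$. At $w^*$, the score of a run is the sum of its $X_t$. Let $\sigma^2(s,g)$ be the conditional variance of $X_t$.

*Total variance.* We claim that, for every policy and starting room,
$$\mathbb E\sum_t\sigma^2(s_t,g_t)\le\mathcal V:=12H^2/p.\tag{12}$$
Write $\gamma=V^*(s)-Q^*(s,g)$ and $\bar r=\mathbb E[r\mid s,g]$. The expected sum of $\bar r+\gamma$ along an episode is the optimal value of the starting room, so it is at most $H$. Moreover,
$$\operatorname{Var}r\le\bar r,\qquad\operatorname{Var}(\iota c^*)\le H\gamma/p,\qquad\operatorname{Var}V^*(s')\le\mathbb EV^*(s')^2-V^*(s)^2+2H(\bar r+\gamma).$$
The squares telescope to a nonpositive number. Since $\sigma^2$ is at most three times the sum of these variances, (12) follows. In particular, $\sigma^2\le\mathcal V$ pointwise.

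*Variance at lag $k$.* For $k\ge0$, let $f_k(s,g)$ be the expectation of
$$\mathbf 1\{\iota_t=\dots=\iota_{t+k-1}=0\}\,\sigma^2(s_{t+k},g_{t+k}),$$
given $(s_t,g_t)=(s,g)$ and following $e$ afterwards. Terms beyond the end of the episode are zero, and $f_0=\sigma^2$. Put $f_k(s)=\sum_ge(g|s)f_k(s,g)$ and $b_k=\mathcal V\min\{1,Hq^k\}$. From (12), $f_k\le q^k\mathcal V$ and $\beta S\le1$, we get
$$\sum_s\mu(s)f_k(s)\le b_k,\qquad\sum_s(\mu(s)+\beta)f_k(s)\le2b_k,\qquad\sum_{k\ge0}\sqrt{b_k}\le\frac{C\sqrt{\mathcal V}\log(2H)}p.\tag{13}$$

*The statistics $T_{s,g}$.* We have $T_{s,g}(w^*)=\sum\xi_tX_{t'}$, summed over pairs $t,t'$ in the same run. Group the terms by $t'-t$.

For $t'=t+k$ with $k\ge0$, the terms are martingale differences in $t'$. The squared norm of their sum is
$$\mathbb E\sum_t\xi_t^2f_k(s_t,g_t)\le e(g|s)\,b_k+\mu(s,g)f_k(s,g).$$
Indeed, if $s_t\ne s$, then $\xi_t$ is independent of $g_t$ and has variance at most $e(g|s)$. If $s_t=s$, then $\xi_t^2\le e(g|s)+\mathbf 1\{g_t=g\}$.

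For $t'=t-k$ with $k\ge1$, the terms are martingale differences in $t$. The $k-1$ steps between $t'$ and $t$ must fail, so the squared norm of their sum is at most $e(g|s)q^{k-1}\mathcal V\le e(g|s)b_{k-1}$.

By Minkowski's inequality,
$$\|T_{s,g}(w^*)\|\le\sum_{k\ge0}\Big(2\sqrt{e(g|s)b_k}+\sqrt{\mu(s,g)f_k(s,g)}\Big).\tag{14}$$

*Summing against $\pi$.* Note that $e(g|s)/(\mu(s,g)+\beta)\le1/(\mu(s)+\beta)$. By Cauchy–Schwarz and (8),
$$\sum_{s,g}\frac{d^\pi(s,g)\sqrt{e(g|s)}}{\mu(s,g)+\beta}\le K\sqrt G,\qquad\sum_{s,g}\frac{d^\pi(s,g)\sqrt{\mu(s,g)f_k(s,g)}}{\mu(s,g)+\beta}\le\sqrt{KG\sum_{s,g}d^\pi(s,g)f_k(s,g)}.$$
For $k=0$, the last sum is at most $\mathcal V$ by (12). For $k\ge1$, take one transition and use $d^\pi(x)\le K(\mu(x)+\beta)$:
$$\sum_{s,g}d^\pi(s,g)f_k(s,g)\le\sum_xd^\pi(x)f_{k-1}(x)\le2Kb_{k-1}.$$
With (13) and (14), the indices $(s,g)$ contribute at most $CK\sqrt{G\mathcal V}\log(2H)/p$.

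Finally, $T_x(w^*)$ is a sum of the $X_t$ with predictable coefficients in $\{0,1\}$. So $\|T_x(w^*)\|^2\le\mathcal V$, and the indices $x$ contribute at most $K\sqrt{\mathcal V}$. $\square$

#### A.2.4 Concentration and Conclusion

Let $\ell=\log(2nSG/\delta)$ and $n\ge S^{4/3}$, so that $\beta\le1/S$. We write $\Gamma$ for any quantity bounded by a universal polynomial in $S,G,H,1/p$ and $\ell$.

The statistics are affine in $w$:
$$T_j(w)=T_j(w^*)+\sum_i\Lambda_{ji}(w_i-w_i^*).$$
If $L$ is the episode length, then $|T_j(w)|\le4HL/p$ and $|\Lambda_{ji}|\le2L$.

Markov's inequality, applied repeatedly, gives $\mathbb P(L>k\lceil2H\rceil)\le2^{-k}$. Set $L_0=CH\ell$. Then all $n$ episodes have length at most $L_0$ with probability at least $1-\delta/4$, and $\mathbb E[L^2\mathbf 1\{L>L_0\}]\le\Gamma/n$.

The coefficient $\Lambda_{ji}$ vanishes unless the episode visits the pair $i$, or starts a run in the room $i$. This event has probability at most $\omega_i$. Hence
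$$\|\Lambda_{ji}\|\le\Gamma\big(\sqrt{\omega_i}+n^{-1/2}\big).\tag{15}$$

Let $X$ range over the variables $T_j(w^*)$ and $\Lambda_{ji}$. Apply Bernstein's inequality to $X\mathbf 1\{L\le L_0\}$ and to its square. With probability at least $1-\delta/2$, all lengths are at most $L_0$ and all these variables satisfy
$$|\bar X-\mathbb EX|\le C\sqrt{\ell/n}\,\|X\|+\frac\Gamma n,\qquad\|X\|_n\le2\|X\|+\frac\Gamma{\sqrt n},\qquad\|X\|\le2\|X\|_n+\frac\Gamma{\sqrt n}.\tag{16}$$
We work on this event.

Since $\mathbb ET_j(w^*)=0$, (16) gives $J(w^*)\le C\sqrt{\ell/n}+\Gamma n^{-3/4}$. As $J(\hat w)\le J(w^*)$ and $\|T_j(\hat w)\|_n\le\Gamma$, it follows that
$$|\bar T_j(\hat w)|\le C\sqrt{\ell/n}\,\|T_j(\hat w)\|_n+\Gamma n^{-3/4}.$$
Put $D=\sum_i|\hat w_i-w_i^*|(\sqrt{\omega_i}+n^{-1/2})$. By (15) and (16),
$$\|T_j(\hat w)\|_n\le2\|T_j(w^*)\|+\Gamma D+\Gamma n^{-1/2},$$
$$|\bar T_j(\hat w)-\omega_jB_j(\hat w)|\le C\sqrt{\ell/n}\,\|T_j(w^*)\|+\Gamma Dn^{-1/2}+\Gamma/n,$$
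where the second line uses Lemma A.2(i). Combining these with $\beta|B_j|\le\Gamma n^{-3/4}$ gives
$$(\omega_j+\beta)|B_j(\hat w)|\le C\sqrt{\ell/n}\,\|T_j(w^*)\|+\Gamma Dn^{-1/2}+\Gamma n^{-3/4}.\tag{17}$$

We use (17) twice. The trivial bound $D\le\Gamma$ shows that its left side is at most $\Gamma n^{-1/2}$. Lemma A.2(iii) then gives $\omega_i|\hat w_i-w_i^*|\le\Gamma n^{-1/2}$. Since $|\hat w_i-w_i^*|\le H/p$, we get $\sqrt{\omega_i}\,|\hat w_i-w_i^*|\le\Gamma n^{-1/4}$, and hence $D\le\Gamma n^{-1/4}$.

Substitute this back into (17). Lemma A.2(ii), Lemma A.3 and (8) now yield
$$V^*-V^{\hat\pi}\le C\,\frac{S\sqrt G\,H\log(2H)}{p^{5/2}}\sqrt{\frac\ell n}+\Gamma n^{-3/4}.$$
The right side is at most $\epsilon$ for some $n$ of the order (3). Exploration uses $\Gamma n^{3/4}\le n+\Gamma^4$ further episodes, which is also of that order. The total failure probability is at most $\delta$. $\square$
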